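\documentclass[onecolumn,prl]{revtex4}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\lm}{\lambda_{\max}}

\begin{document}

\title{A short proof of the top eigenvalue laws for heavy-tailed random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the three limit laws predicted by Biroli, Bouchaud and Potters for the largest eigenvalue of a real symmetric $N\times N$ matrix whose {\sc iid} entries are centred, have variance $1/N$, and have a power-law tail of index $\mu$. The limit is Tracy-Widom for $\mu>4$, Fr\'echet for $\mu<4$, and an atom at $2$ plus a transformed Fr\'echet law for $\mu=4$. We take the Tracy-Widom law as known only for Gaussian matrices, and use no local semicircle law, rigidity estimate, path counting or earlier universality theorem. The main tool is a smoothed indicator of the event $\lm<E$ whose derivatives obey deterministic bounds. For $\mu=4$ the proof also resolves the atom, which is Tracy-Widom on the scale $N^{-2/3}$. The argument extends to sample covariance matrices with {\sc iid} entries and comparable dimensions.
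\end{abstract}

\maketitle

The Tracy-Widom law for the top eigenvalue of a Gaussian matrix \cite{TW} came out of an exact computation, but its importance lies in the many models that share it without being solvable. Soshnikov extended it to symmetric matrices with independent, symmetrically distributed, sub-Gaussian entries \cite{Sosh1}, and the symmetry of the distribution was later dispensed with \cite{TV,EYY}. Some decay of the entries is needed, since a single large entry can carry an eigenvalue of its own. Biroli, Bouchaud and Potters \cite{BBP} argued, from a perturbative calculation and from simulations, that for tails of index $\mu$ the boundary lies at $\mu=4$. They predicted the law of the top eigenvalue on each side of this boundary and on the boundary itself.

All three predictions have since been proved, by different methods. The Fr\'echet regime is due to Soshnikov for $\mu<2$ \cite{Sosh2} and to Auffinger, Ben Arous and P\'ech\'e for $2\le\mu<4$ \cite{ABP}. The Tracy-Widom regime is the hardest, and was settled by Lee and Yin under the optimal tail condition \cite{LY}. Their proof starts from the local semicircle law and from edge universality for lighter tails \cite{EYY,EKYY}, and then iterates a Green function comparison to obtain rigidity and universality. The marginal case was proved by Diaconu for symmetric distributions, by counting paths \cite{Diaconu}, and extended by Han \cite{Han} using the universality theorem of Brailovskaya and van Handel \cite{BvH}. Covariance matrices are treated in \cite{ABP,DY,Han}. The recent approaches to edge universality through loop equations \cite{BH} and operator limits \cite{Kwak} also draw on local laws.

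This letter derives the three laws without that machinery. Comparison arguments normally need a local law in order to know that the resolvent of every intermediate matrix is bounded. We put the bound into the test function instead, which then vanishes wherever the resolvent is large. Its derivatives are controlled for \emph{every} symmetric matrix, and the resolvent bound has to be checked only for the Gaussian ensemble. A sign symmetry removes the third moment. One Schur complement then treats $\mu>4$ and $\mu=4$ together, and $\mu<4$ takes a paragraph.

Several ingredients are borrowed. Lindeberg's exchange was brought to random matrices by Chatterjee \cite{Chatterjee}, and we use it in the interpolated form of Knowles and Yin \cite{KY}. Cutoffs inside the test function appear in the work of Tao and Vu \cite{TV}. The use of the real resolvent as a barrier comes from Batson, Spielman and Srivastava \cite{BSS}; it was used in \cite{CT} to locate spectral edges to leading order. The sign argument is a relative of the expansions in unmatched indices of \cite{SX}. The separation into small and large entries follows \cite{Sosh2,ABP,LY}, and the Schur complement is the rigorous form of the calculation in \cite{BBP}.

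We consider the symmetric matrix $M$ with entries $M_{ij}=x_{ij}/\sqrt N$, where the $x_{ij}$, $i\le j$, are independent copies of a real variable $x$. Let $\lm$ be its largest eigenvalue and $S=\max|M_{ij}|$. Write $F_1$ for the Tracy-Widom distribution function, and set $f(\theta)=\theta+1/\theta$ for $\theta\ge1$ and $f(\theta)=2$ for $\theta\le1$.

\begin{theorem}\label{main}
(a) Suppose that $\EE x=0$, $\EE x^2=1$ and $t^4\,\PP(|x|>t)\to\kappa\in[0,\infty)$ as $t\to\infty$. Then $\lm-f(S)\to0$ in probability, and for all $s\in\mathbb R$ and $\theta>1$,
\begin{equation}\label{laws}
\PP\big(\lm<2+sN^{-2/3}\big)\to e^{-\kappa/2}F_1(s),\qquad
\PP\big(\lm<\theta+\theta^{-1}\big)\to e^{-\kappa/(2\theta^4)} .
\end{equation}
(b) Suppose that $\PP(|x|>t)$ is regularly varying of index $-\mu$, with $0<\mu<4$, and that $\EE x=0$ if $\mu\ge2$. Choose $b_N$ with $\frac12N^2\,\PP(|x|>b_N)\to1$. Then, for each fixed $k$, the ratio of the $k$th largest eigenvalue to the $k$th largest of the $|M_{ij}|$, $i\le j$, tends to $1$ in probability. In particular $\PP(\sqrt N\lm<u\,b_N)\to\exp(-u^{-\mu})$ for $u>0$.
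\end{theorem}

For a tail $\PP(|x|>t)\sim A^\mu t^{-\mu}$ these are the three regimes of \cite{BBP}. If $\mu>4$ then $\kappa=0$ and the limit is Tracy-Widom; the same is true whenever $\EE x^4<\infty$. If $\mu=4$ then $\kappa=A^4$, and the limit of $\lm$ has an atom of mass $e^{-A^4/2}$ at $2$. If $\mu<4$ then $\lm$ is Fr\'echet, of order $N^{2/\mu-1/2}$. The factor $1/2$, absent from \cite{BBP}, appears because there are about $N^2/2$ independent entries. We know of no earlier proof of the first limit in (\ref{laws}) for $\kappa>0$.

To prove (a) we first study an auxiliary problem, in which all the entries are small apart from a few prescribed ones. Fix $c=1/32$ and $\tau=N^{1/2-c}$. Let $\nu$ be the law of $x/\sqrt N$ conditioned on $|x|\le\tau$. We write $\lesssim$ for an inequality up to a constant independent of $N$. Integrating the bound $\PP(|x|>t)\lesssim t^{-4}$ gives, for $h$ of law $\nu$,
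\begin{equation}\label{mom}
|\EE h|\lesssim N^{-2+3c},\quad |\EE h^2-N^{-1}|\lesssim N^{-2+2c},\quad \EE|h|^3\lesssim N^{-3/2},\quad
\EE h^4\lesssim N^{-2}\log N,\quad \EE|h|^5\lesssim N^{-2-c}.
\end{equation}
Let $n$ be any sequence with $N-N^{1/7}\le n\le N$. Let $X$ be the $n\times n$ symmetric matrix with {\sc iid} entries of law $\nu$. Let $W$ be the $n\times n$ GOE matrix, whose centred Gaussian entries have variance $1/N$ off the diagonal and $2/N$ on it.

We use the following classical facts about $W$ \cite{TW,AGZ}. Its eigenvalues $\lambda_1>\dots>\lambda_n$ have a density proportional to
\begin{equation}\label{dens}
\prod_{i<j}(\lambda_i-\lambda_j)\,\exp\Big(-\frac N4\sum_i\lambda_i^2\Big),
\end{equation}
and their empirical distribution tends to the semicircle law $\rho$, for which $\int(\theta+\theta^{-1}-\lambda)^{-1}\rho(d\lambda)=1/\theta$ when $\theta>1$. Each unit eigenvector is uniform on the sphere, up to sign. Finally $\PP(\lambda_1<2+sN^{-2/3})\to F_1(s)$, and $F_1$ is continuous. Taking $n\neq N$ moves the edge by only $O(N^{-6/7})$.

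We now define the test function. Put $\delta=10^{-3}$ and $p=2/\delta$. Let $L$ be either $N^\delta$ or $N^{2\delta}$, and put $K=LN^{5/6}$. For a symmetric matrix $H$ and a real number $E$, write $H<E$ if $\lm(H)<E$. In that case $R=(E-H)^{-1}$ is positive definite, and we set
\begin{equation}\label{barrier}
Y_{E,L}(H)=\sum_a\Big(\frac{R_{aa}}L\Big)^p+\frac{\tr R^2}{K^2},\qquad
\Phi_{E,L}(H)=\chi\big(Y_{E,L}(H)\big)\,\psi\Big(\frac{\tr R}N\Big).
\end{equation}
Otherwise we set $\Phi_{E,L}(H)=0$. Here $\chi$ and $\psi$ are fixed smooth functions with values in $[0,1]$ and bounded derivatives, with $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[2,\infty)$. For a position $e=\{i,j\}$, let $V_e$ be the matrix with ones at $(i,j)$ and $(j,i)$ and zeros elsewhere, and let $\partial_e$ be the derivative in the direction $V_e$.

\begin{lemma}\label{smooth}
The function $\Phi=\Phi_{E,L}$ is smooth on the whole space of symmetric matrices. For each $H$ there are weights $w_u\ge0$, with $w_u\lesssim L$ and $\sum_uw_u\lesssim K$, such that for $1\le k\le9$
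\begin{equation}\label{der}
|\partial_{e_1}\cdots\partial_{e_k}\Phi(H)|\lesssim L^{k-1}\sum_{u\in J}w_u\lesssim L^k,\qquad J=e_1\cup\dots\cup e_k .
\end{equation}
The constants do not depend on $H$ or $E$.
\end{lemma}

\begin{proof}
On the set $\Omega=\{H<E,\ Y\le2\}$ we have $\|R\|\le2K$, that is, $\lm(H)\le E-1/(2K)$. So $\Omega$ is a closed set contained in the open set $\{H<E\}$. Since $\Phi$ vanishes off $\Omega$, it is smooth everywhere. Off $\Omega$ take $w_u=0$, and on $\Omega$ take
\[
w_u=\sum_a\Big(\frac{R_{aa}}L\Big)^p\frac{R_{au}^2}{R_{aa}}+\frac{(R^2)_{uu}}K .
\]
On $\Omega$ we have $R_{uu}\le2L$. Positivity gives $R_{au}^2\le R_{aa}R_{uu}$ and $(R^{m+1})_{uu}\le2K(R^m)_{uu}$. Together with $\sum_uR_{au}^2=(R^2)_{aa}$, these inequalities give both bounds on the weights.

Let $\partial^k$ denote any derivative of order $k\ge1$ in positions contained in $J$. Since $\partial_eR=RV_eR$, the quantity $\partial^kR_{aa}$ is a sum of boundedly many products. Each consists of $R_{au}R_{va}$, with $u,v\in J$, and $k-1$ further entries of $R$. Hence
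\[
|\partial^kR_{aa}|\lesssim L^{k-1}z_aR_{aa},\qquad\text{where}\quad z_a=\sum_{u\in J}R_{au}^2/R_{aa}\lesssim L .
\]
The chain rule gives $|\partial^k(R_{aa}^p)|\lesssim L^{k-1}z_aR_{aa}^p$. Summing the displayed bound over $a$ gives $|\partial^k\tr R|\lesssim L^{k-1}z$, where $z=\sum_{u\in J}(R^2)_{uu}\lesssim KL$.

By cyclicity, each term of $\partial^k\tr R^2$ is either one entry of $R^3$ times $k-1$ entries of $R$, or two entries of $R^2$ times $k-2$ entries of $R$, with all indices in $J$. By positivity these entries of $R^3$ and $R^2$ are $O(Kz)$ and $O(z)$ respectively. So $|\partial^k\tr R^2|\lesssim L^{k-1}Kz$.

As $K\le N$, both $Y$ and $\tr R/N$ therefore satisfy (\ref{der}) on $\Omega$. By the chain rule so does $\Phi$.
\end{proof}

Every derivative of $\Phi$ is thus at most a small power of $N$, and the average over positions gains a further factor $N^{-1/6}$. This is enough to compare $X$ directly with $W$.

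\begin{lemma}\label{compare}
Uniformly in $E$, we have $|\EE\Phi(X)-\EE\Phi(W)|\lesssim L^9N^{-c}$, which tends to $0$.
\end{lemma}

\begin{proof}
Let $\gamma_e$ be the law of the entry of $W$ at $e$. For $t\in[0,1]$ let $H$ have independent entries with laws $\nu^t_e=t\nu+(1-t)\gamma_e$, and let $H^e$ be $H$ with the entry at $e$ set to zero. Put $\Delta_k(e)=\int h^k\,d(\nu-\gamma_e)$. Taylor's formula, (\ref{mom}) and (\ref{der}) give
\begin{equation}\label{taylor}
\frac{d}{dt}\EE\Phi(H)=\sum_e\int\EE\Phi(H^e+hV_e)\,(\nu-\gamma_e)(dh)
=\sum_{k=1}^4\sum_e\frac{\Delta_k(e)}{k!}\,\EE\,\partial_e^k\Phi(H^e)+O(L^5N^{-c}).
\end{equation}

For $k=1,2,4$, the bounds (\ref{mom}) give $\sum_{e\ni u}|\Delta_k(e)|\lesssim N^{-1+3c}$ for every index $u$, the diagonal position included. Replacing $H^e$ by $H$ changes $\EE\,\partial_e^k\Phi$ by $O(L^5N^{-1/2})$. Once all the derivatives are evaluated at the same matrix, we can use $\sum_uw_u\lesssim K$. These three orders therefore contribute at most a constant times
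\[
N^{-1+3c}\big(L^3K+L^5N^{1/2}\big)\lesssim L^5N^{-1/6+3c}\le L^5N^{-c}.
\]

For $k=3$ we have $|\Delta_3(e)|\lesssim N^{-3/2}$, so the diagonal positions contribute $O(L^3N^{-1/2})$. For $e=\{i,j\}$ with $i\ne j$, we claim that
\begin{equation}\label{third}
|\EE\,\partial_e^3\Phi(H^e)|\lesssim L^9/N .
\end{equation}
The off-diagonal positions then contribute $O(L^9N^{-1/2})$, and integrating (\ref{taylor}) over $t$ proves the lemma.

To prove (\ref{third}), conjugate by the diagonal matrix that changes the sign of coordinate $i$. This preserves $\Phi$ and sends $V_e$ to $-V_e$, so it changes the sign of $\partial_e^3\Phi$. The same holds for $j$. Freeze all the entries of $H^e$ except $\xi=(H_{il})_{l\ne i,j}$ and $\zeta=(H_{jl})_{l\ne i,j}$. Then $g(\xi,\zeta)=\partial_e^3\Phi(H^e)$ is odd in $\xi$ and odd in $\zeta$. Let $\pi$ be the law of $\xi$, which is also that of $\zeta$, and let a check denote the reflection of a measure. Then
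\[
\EE g=\frac14\iint g(\xi,\zeta)\,(\pi-\check\pi)(d\xi)\,(\pi-\check\pi)(d\zeta).
\]
By telescoping, $\pi-\check\pi$ is a sum of at most $N$ product measures. Each has one factor $\nu_e^t-\check\nu_e^t$, and its other factors are probability measures. For a function $\phi$ of one variable and $h$ of law $\nu_e^t$,
\[
\Big|\int\phi\,d(\nu_e^t-\check\nu_e^t)\Big|=\big|\EE[\phi(h)-\phi(-h)]\big|
\le2|\EE h|\,|\phi'(0)|+\tfrac13\EE|h|^3\|\phi'''\|_\infty
\lesssim N^{-3/2}\big(\|\phi'\|_\infty+\|\phi'''\|_\infty\big).
\]
Apply this in one coordinate of $\xi$ and one of $\zeta$. By (\ref{der}), each of the at most $N^2$ terms of $\EE g$ is $O(L^9N^{-3})$, which proves (\ref{third}).
\end{proof}

From now on $E$ is of one of two kinds. With each we associate a threshold $\theta$ and a probability $\Pi$:
\begin{equation}\label{cases}
E=2+sN^{-2/3},\quad\theta=1,\quad\Pi=F_1(s);\qquad\text{or}\qquad E=\theta+\theta^{-1},\quad\theta>1,\quad\Pi=1 .
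\end{equation}
In both cases $\PP(W<E)\to\Pi$ and $E\to\theta+\theta^{-1}$. We say that a statement holds with high probability on an event if the probability that the event occurs and the statement fails tends to zero.

\begin{lemma}\label{small}
We have $\PP(X<E)\to\Pi$. For every $\epsilon>0$, with high probability on $\{X<E\}$, the resolvent $R=(E-X)^{-1}$ satisfies
\begin{equation}\label{traces}
|N^{-1}\tr R-\theta^{-1}|\le\epsilon,\qquad \tr R^2\le2N^{5/3+2\delta}.
\end{equation}
\end{lemma}

\begin{proof}
We begin with the resolvent $R$ of $W$. Since $F_1$ is continuous, $\|R\|\le N^{2/3}\log N$ with high probability on $\{W<E\}$. We claim that on this event $\tr R/N\to1/\theta$ in probability. For $\theta>1$ this follows from the semicircle law and $\lambda_1\to2$. For $\theta=1$, consider
\[
U=\frac1N\sum_{j\ge2}\frac1{\lambda_1-\lambda_j}.
\]
The density (\ref{dens}) vanishes at $\lambda_1=\lambda_2$ and at $\lambda_1=\infty$, so its derivative in $\lambda_1$ integrates to zero. This says that $\EE U=\EE\lambda_1/2$. The right side tends to $1$, because $\lambda_1\to2$ in probability and $\operatorname{Var}\lambda_1\lesssim1/N$ by the Gaussian Poincar\'e inequality. Next, replace $\lambda_1$ or $E$ in the denominators by a fixed number slightly above $2$. The semicircle law then shows that both $U$ and $\tr R/N$ are at least $1-o(1)$ in probability. As $U\ge0$ and $\EE U\to1$, it follows that $U\to1$ in probability. Since $\tr R/N\le U+\|R\|/N$, the claim is proved.

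With high probability, all the coordinates of all the unit eigenvectors of $W$ have squares $O(\log N/N)$. Hence, with high probability on $\{W<E\}$,
\[
\max_aR_{aa}\lesssim\frac{\log N}N\tr R\lesssim\log N,\qquad \tr R^2\le\|R\|\tr R\lesssim N^{5/3}\log N,
\]
and so $Y_{E,L}(W)\le1$. Whenever $\psi=1$ near $1/\theta$, we conclude that $\EE\Phi_{E,L}(W)\to\Pi$. By Lemma \ref{compare},
\begin{equation}\label{limit}
\EE\Phi_{E,L}(X)\to\Pi\qquad\text{for }L=N^\delta\text{ and for }L=N^{2\delta}.
\end{equation}
As $\Phi_{E,L}(X)\le{\bf 1}_{X<E}$, this gives $\liminf\PP(X<E)\ge\Pi$.

The reverse inequality needs proof only for $\theta=1$. Take $\psi\equiv1$ and $s<s_1<s_2$, with corresponding energies $E<E_1<E_2$. By (\ref{limit}), with probability at least $F_1(s_2)-o(1)$ we have $X<E_2$ and $Y_{E_2,N^\delta}(X)\le2$. If in addition $X<E$, then, eigenvalue by eigenvalue,
\[
(E_1-X)^{-1}\le\frac{s_2-s}{s_1-s}\,(E_2-X)^{-1}.
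\]
Raising $L$ from $N^\delta$ to $N^{2\delta}$ absorbs this constant, so $Y_{E_1,N^{2\delta}}(X)\le1$ for large $N$. Therefore
\[
\PP(X<E)\le\EE\Phi_{E_1,N^{2\delta}}(X)+1-F_1(s_2)+o(1)=F_1(s_1)+1-F_1(s_2)+o(1).
\]
Letting $s_1\downarrow s$ and $s_2\uparrow\infty$ gives $\PP(X<E)\to\Pi$.

Finally, take $\psi$ equal to $1$ near $1/\theta$ and supported within $\epsilon$ of it. The variable ${\bf 1}_{X<E}-\Phi_{E,N^\delta}(X)$ is nonnegative and its mean tends to zero. So $\Phi_{E,N^\delta}(X)>0$ with high probability on $\{X<E\}$, which implies (\ref{traces}).
\end{proof}

We can now solve the auxiliary problem. Put $r=N-n\le N^{1/7}$ and consider the symmetric matrix
\begin{equation}\label{block}
M'=\begin{pmatrix}\Theta+D&B^{\sf T}\\ B&X\end{pmatrix}.
\end{equation}
Here $\Theta$ is a deterministic symmetric $r\times r$ matrix, which holds the prescribed entries. The matrix $D$ is random, with $\|D\|\to0$ in probability. The $n\times r$ matrix $B$ is independent of $X$ and has {\sc iid} entries of law $\nu$. If $r=0$ we set $\lm(\Theta)=0$.

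\begin{lemma}\label{aux}
Suppose that $\lm(\Theta)\to\Lambda\in\mathbb R$. If $\Lambda\ne\theta$, then $\PP(M'<E)\to\Pi\,{\bf 1}_{\Lambda<\theta}$. For every $\Lambda$, we have $\lm(M')\to f(\Lambda)$ in probability.
\end{lemma}

\begin{proof}
By the Schur complement criterion, $M'<E$ if and only if $X<E$ and $\Theta+D+B^{\sf T}RB<E$. Let $B_0=B-\EE B$, and let $\sigma^2\sim1/N$ be the variance of its entries. Each entry of $B_0^{\sf T}RB_0$ has conditional variance $O(\EE h^4\tr R^2)$ given $X$. So, given any $X<E$ satisfying (\ref{traces}),
\[
\EE\Big[\big\|B_0^{\sf T}RB_0-\sigma^2(\tr R)\,{\rm Id}\big\|_{\rm HS}^2\,\Big|\,X\Big]
\lesssim r^2\,\frac{\log N}{N^2}\,\tr R^2\lesssim N^{2/7-1/3+2\delta}\log N\to0 .
\]
The mean of $B$ is negligible, because $\|R^{1/2}\EE B\|\lesssim N^{1/2}\cdot N|\EE h|\to0$. Hence $\|D+B^{\sf T}RB-\theta^{-1}{\rm Id}\|\to0$ in probability on $\{X<E\}$. Since $E-\theta^{-1}\to\theta$, the first claim follows from Lemma \ref{small}. The second follows from the first, applied to all $\theta>1$ other than $\Lambda$, and from $\lm(M')\ge\lm(X)\to2$.
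\end{proof}

We return to the matrix $M$ and prove part (a) of Theorem \ref{main}. Call an entry large if $|x_{ij}|>\tau$, an event of probability $O(N^{-2+4c})$. The expected number of large entries is $O(N^{1/8})$. The probability that one lies on the diagonal, or that two share an index, is $O(N^{-1+8c})$. So with high probability the large entries occupy disjoint off-diagonal positions, and their indices form a set $I$ of size $r\le N^{1/7}$.

Condition on such a configuration of positions and values. The other entries are then {\sc iid} with law $\nu$. Listing $I$ first puts $M$ in the form (\ref{block}), where $\Theta$ holds the large entries and $D$ holds the other entries in $I\times I$. We have $\EE\|D\|_{\rm HS}^2\lesssim r^2/N\to0$. The matrix $\Theta$ is a direct sum of $2\times2$ blocks with zero diagonal, so $\lm(\Theta)=S$, unless $I$ is empty, in which case $S\le N^{-c}$.

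Lemma \ref{aux} applies along every sequence of configurations for which $S$ converges. Its conclusions therefore hold uniformly for $S$ in a compact set, which for the first conclusion must avoid $\theta$. On the other hand, by independence of the entries,
\[
\PP(S\le u)=\big(1-\PP(|x|>u\sqrt N)\big)^{N(N+1)/2}\to e^{-\kappa/(2u^4)},\qquad u>0 .
\]
Thus $S$ is tight and its limit has no atom at $\theta$. Averaging over the configurations gives $\lm-f(S)\to0$ in probability and $\PP(M<E)\to\Pi\,e^{-\kappa/(2\theta^4)}$. By (\ref{cases}) this is (\ref{laws}), and (a) is proved. Averaging only over $\{S<u\}$, for a fixed $0<u\le1$, shows that $\lm$ is Tracy-Widom conditionally on this event. This confirms, for $\mu\ge4$, the conditional law observed numerically in \cite{BBP}.

For part (b) a crude bound on the small entries is enough. We use the matrix Bernstein inequality \cite{Tropp}: if the $Z_e$ are independent centred symmetric $N\times N$ matrices with $\|Z_e\|\le b$ and $\|\sum\EE Z_e^2\|\le v$, then
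\[
\PP\Big(\Big\|\sum Z_e\Big\|\ge t\Big)\le2N\exp\Big(-\frac{t^2}{2v+2bt/3}\Big).
\]
Regular variation gives $\PP(|x|>t)=t^{-\mu+o(1)}$ and $b_N=N^{2/\mu+o(1)}$. Cut at $\ell=N^{7/(4\mu)}$, and write $\sqrt N M=Z+Z'$, where $Z$ keeps the entries of modulus at most $\ell$. An entry exceeds $\ell$ with probability $N^{-7/4+o(1)}$. So with probability at least $1-N^{-1/2+o(1)}$ the nonzero entries of $Z'$ occupy disjoint off-diagonal positions. The nonzero eigenvalues of $Z'$ are then these entries and their opposites.

Apply the Bernstein inequality to $Z-\EE Z$, with $b=2\ell$ and $v\le N^{1+o(1)}(1+\ell^{2-\mu})\le N^{o(1)}(N+\ell^2)$. With high probability $\|Z-\EE Z\|\le N^{o(1)}(\sqrt N+\ell)$, which is $o(b_N)$ because $\mu<4$. The mean has norm $\|\EE Z\|=N\,|\EE[x;|x|\le\ell]|$. For $\mu<2$ this is at most $N^{o(1)}(N+\ell)$. For $\mu\ge2$ it equals $N\,|\EE[x;|x|>\ell]|\le N^{o(1)}\ell$. Both bounds are $o(b_N)$. By Weyl's inequality, the ordered eigenvalues of $\sqrt NM$ and $Z'$ differ by $o(b_N)$. The points $|x_{ij}|/b_N$, $i\le j$, come from independent variables and converge to the Poisson process of intensity $\mu u^{-\mu-1}du$ on $(0,\infty)$. So the $k$ largest entries are of order $b_N$, and (b) follows. This completes the proof of Theorem \ref{main}.

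Two further predictions of \cite{BBP} follow quickly from Lemma \ref{aux}. The first concerns the top unit eigenvector $v$. In case (a) with $\kappa>0$, condition on $S>1$, and let $(\alpha,\beta)$ be the position of the entry of modulus $S$. Then, in probability,
\begin{equation}\label{vec}
v_\alpha^2=\tfrac12(1-S^{-2})+o(1),\qquad v_\beta^2=\tfrac12(1-S^{-2})+o(1).
\end{equation}
To see this, note that the largest moduli converge to a Poisson process with no multiple points. We may therefore take configurations in which $S\to\Lambda>1$ and the second largest modulus stays away from $\Lambda$. Let $u_\pm$ be the unit eigenvectors of $\Theta$ with eigenvalues $\pm S$; they have entries of modulus $2^{-1/2}$ at $\alpha$ and $\beta$. For all real $t$,
\[
\lm(M+t\,u_\pm u_\pm^{\sf T})\ge\lm(M)+t\,\langle v,u_\pm\rangle^2 .
\]
For small fixed $t$, Lemma \ref{aux} shows that the left side tends to $f(\Lambda+t)$ for $u_+$ and to $f(\Lambda)$ for $u_-$. Letting $t\to0$ from both sides gives $\langle v,u_+\rangle^2\to f'(\Lambda)=1-\Lambda^{-2}$ and $\langle v,u_-\rangle^2\to0$, which is (\ref{vec}).

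The second is the power-law tail that survives at finite $N$ in the Tracy-Widom regime. Suppose that $x$ is centred with variance $1$, and that $\PP(|x|>t)\sim A^\mu t^{-\mu}$ with $\mu>4$. Then for fixed $\theta>1$,
\begin{equation}\label{tail}
\PP(\lm\ge\theta+\theta^{-1})\sim\tfrac12A^\mu\theta^{-\mu}\eta_N,\qquad \eta_N=N^{2-\mu/2}.
\end{equation}
Here we need Talagrand's inequality \cite{Talagrand}: a convex $1$-Lipschitz function of independent variables in $[-b,b]$ deviates from its median by more than $t$ with probability at most $4e^{-t^2/(16b^2)}$. Fix $\epsilon\in(0,1)$ with $2+2\epsilon<f(\theta)$. Let $M^\circ$ be $M$ with the entries of modulus above $1/\log N$ set to zero. Since $M^\circ=M$ with high probability, the median of $\lm(M^\circ)$ tends to $2$, and so $\PP(\lm(M^\circ)>2+\epsilon)=o(\eta_N)$. The probability that two entries, or a diagonal entry, were removed is also $o(\eta_N)$.

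Up to $o(\eta_N)$, the event in (\ref{tail}) therefore requires exactly one entry $y$ of modulus above $\epsilon$, lying off the diagonal. This has probability $\sim\frac12A^\mu\epsilon^{-\mu}\eta_N$. Given its position and value, the law of the other entries is within $o(1)$ in total variation of their unconditioned law. Adding its two indices to $I$ and applying Lemma \ref{aux} gives $\lm=f(|y|)+o(1)$ in conditional probability. The conditional probability that $|y|>u$ tends to $(\epsilon/u)^\mu$ for $u>\epsilon$, and (\ref{tail}) follows.

We turn to sample covariance matrices. Let ${\bf x}$ be an $N\times T$ array of independent copies of $x$, and let $C={\bf x}{\bf x}^{\sf T}/T$.

\begin{theorem}\label{cov}
Suppose that $N/T\to q\in(0,\infty)$, and put $\sigma_q=(1+q^{1/2})(1+q^{-1/2})^{1/3}$. Under the assumptions of Theorem \ref{main}(a), for all $s\in\mathbb R$ and $\theta>q^{1/4}$,
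\begin{equation}\label{covlaws}
\begin{aligned}
\PP\Big(\lm(C)<\big(1+\sqrt{N/T}\big)^2+\sigma_q\,s\,T^{-2/3}\Big)&\to e^{-\kappa}F_1(s),\\
\PP\Big(\lm(C)<(q+\theta^2)(1+\theta^{-2})\Big)&\to e^{-\kappa q/\theta^4}.
\end{aligned}
\end{equation}
Under the assumptions of Theorem \ref{main}(b), $T\lm(C)/\max_{i,t}x_{it}^2\to1$ in probability, so that $\lm(C)$, rescaled, is asymptotically Fr\'echet of index $\mu/2$.
\end{theorem}

\begin{proof}
We have $\lm(C)=\lm(M)^2$, where now $M=T^{-1/2}\left(\begin{smallmatrix}0&{\bf x}\\{\bf x}^{\sf T}&0\end{smallmatrix}\right)$. We repeat the argument with $T$ in place of $N$ as the large parameter, and with random entries only in the off-diagonal block. The proof of part (b) is unchanged. So are Lemmas \ref{smooth} and \ref{compare}, since changes of sign preserve the block structure. In place of (\ref{cases}), let $E>0$ be such that $E^2$ is one of the two levels in (\ref{covlaws}), with $\theta=q^{1/4}$ for the first.

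In Lemma \ref{small}, the block of $W$ is an $n\times n'$ Gaussian matrix with entries of variance $1/T$, where $n$ and $n'$ are within $T^{1/7}$ of $N$ and $T$. Johnstone's theorem \cite{Johnstone}, which is the first limit in (\ref{covlaws}) for Gaussian entries, gives $\PP(W<E)\to\Pi$. The left and right singular vectors can be taken Haar distributed, so again $R_{aa}\lesssim T^{-1}\log T\,\tr R$. For $\theta>q^{1/4}$, the Mar\v{c}enko-Pastur law \cite{MP} has Stieltjes transform $1/(q+\theta^2)$ at $E^2$. It follows that the traces of the two diagonal blocks of $R$, divided by $T$, tend to
\[
g_1=q(1+\theta^{-2})/E,\qquad g_2=(1+q\theta^{-2})/E .
\]
As $\theta\downarrow q^{1/4}$ these tend to $\sqrt q$ and $1$, which we take as their values at the edge. The sum $g_1+g_2$ replaces $1/\theta$.

It remains to adapt the identity for $U$. The singular values $s_1>s_2>\cdots$ have a density proportional to $\prod_{i<j}(s_i^2-s_j^2)\prod_is_i^{|n'-n|}e^{-Ts_i^2/2}$. Differentiating in $s_1$ gives
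\[
\EE U=\EE s_1\to1+\sqrt q,\qquad\text{where}\quad
U=\frac1T\Big[\sum_{j\ge2}\Big(\frac1{s_1-s_j}+\frac1{s_1+s_j}\Big)+\frac{|n'-n|}{s_1}\Big].
\]
The bracket is the sum of $1/(s_1-\lambda)$ over the eigenvalues $\lambda\ne\pm s_1$ of $W$, so $\tr R/T\le U+2\|R\|/T$. The limit $1+\sqrt q$ is the edge value of $g_1+g_2$. The proof of Lemma \ref{small} therefore applies, and gives (\ref{traces}) for $X$ with $g_1+g_2$ in place of $1/\theta$. For any matrix of this block form, the second block trace of $R$ exceeds the first by exactly $(n'-n)/E$. So the normalized block traces for $X$ converge separately to $g_1$ and $g_2$.

In Lemma \ref{aux}, the same variance bound now shows that $B^{\sf T}RB$ is close to the diagonal matrix equal to $g_2$ on row indices and to $g_1$ on column indices. Each large entry $y$ of $M$ gives a $2\times2$ block of the Schur complement. In the limit, this block is positive definite exactly when
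\[
y^2<(E-g_1)(E-g_2)=\frac{(\theta^2+1)(\theta^2+q)}{E^2}=\theta^2 .
\]
Since $\PP(\max|x_{it}|\le\theta\sqrt T)\to e^{-\kappa q/\theta^4}$, averaging over the large entries gives (\ref{covlaws}).
\end{proof}

To summarize, the laws of the top eigenvalue for $\mu>4$ and $\mu=4$ follow from the Gaussian case, the deterministic bounds (\ref{der}), a Lindeberg exchange and a Schur complement. The law for $\mu<4$ needs only a crude norm estimate. For $\mu\ge4$ the small and the large entries act separately in the limit: the small ones produce the Gaussian edge, and the large ones leave it in place unless one of them crosses the threshold, which explains the product form of (\ref{laws}) and (\ref{covlaws}). We have not treated the joint law of several eigenvalues on the Tracy-Widom scale, for which we refer to \cite{LY}, nor the remarks of \cite{BBP} on delocalized eigenvectors and directed polymers.

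\begin{thebibliography}{99}
\bibitem{TW} C. A. Tracy and H. Widom, Commun. Math. Phys. {\bf 177}, 727 (1996).
\bibitem{Sosh1} A. Soshnikov, Commun. Math. Phys. {\bf 207}, 697 (1999).
\bibitem{TV} T. Tao and V. Vu, Acta Math. {\bf 206}, 127 (2011); Commun. Math. Phys. {\bf 298}, 549 (2010).
\bibitem{EYY} L. Erd\H{o}s, H.-T. Yau and J. Yin, Adv. Math. {\bf 229}, 1435 (2012).
\bibitem{BBP} G. Biroli, J.-P. Bouchaud and M. Potters, {\it On the top eigenvalue of heavy-tailed random matrices}, Europhys. Lett. {\bf 78}, 10001 (2007); cond-mat/0609070.
\bibitem{Sosh2} A. Soshnikov, Electron. Commun. Probab. {\bf 9}, 82 (2004).
\bibitem{ABP} A. Auffinger, G. Ben Arous and S. P\'ech\'e, Ann. Inst. H. Poincar\'e Probab. Stat. {\bf 45}, 589 (2009).
\bibitem{LY} J. O. Lee and J. Yin, Duke Math. J. {\bf 163}, 117 (2014); arXiv:1206.2251.
\bibitem{EKYY} L. Erd\H{o}s, A. Knowles, H.-T. Yau and J. Yin, Ann. Probab. {\bf 41}, 2279 (2013); Commun. Math. Phys. {\bf 314}, 587 (2012).
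\bibitem{Diaconu} S. Diaconu, {\it More limiting distributions for eigenvalues of Wigner matrices}, arXiv:2203.08712.
\bibitem{Han} Y. Han, {\it Deformed Fr\'echet law for Wigner and sample covariance matrices with tail in crossover regime}, arXiv:2402.05590.
\bibitem{BvH} T. Brailovskaya and R. van Handel, Geom. Funct. Anal. {\bf 34}, 1734 (2024).
\bibitem{DY} X. Ding and F. Yang, Ann. Appl. Probab. {\bf 28}, 1679 (2018); arXiv:1607.06873.
\bibitem{BH} P. Bourgade and J. Huang, {\it Loop equations characterize random matrix statistics}, arXiv:2607.07617.
\bibitem{Kwak} H.-G. Kwak, {\it Operator limits of random matrices: Edge universality and sharp approximations}, arXiv:2610.35808.
\bibitem{Chatterjee} S. Chatterjee, Ann. Probab. {\bf 34}, 2061 (2006).
\bibitem{KY} A. Knowles and J. Yin, Probab. Theory Relat. Fields {\bf 169}, 257 (2017).
\bibitem{BSS} J. Batson, D. A. Spielman and N. Srivastava, SIAM J. Comput. {\bf 41}, 1704 (2012).
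\bibitem{CT} D. Chafa\"{\i} and K. Tikhomirov, Probab. Theory Relat. Fields {\bf 170}, 847 (2018).
\bibitem{SX} K. Schnelli and Y. Xu, Commun. Math. Phys. {\bf 393}, 839 (2022).
\bibitem{AGZ} G. W. Anderson, A. Guionnet and O. Zeitouni, {\it An Introduction to Random Matrices} (Cambridge University Press, 2010).
\bibitem{Tropp} J. A. Tropp, Found. Comput. Math. {\bf 12}, 389 (2012).
\bibitem{Talagrand} M. Talagrand, Ann. Probab. {\bf 24}, 1 (1996).
\bibitem{Johnstone} I. M. Johnstone, Ann. Statist. {\bf 29}, 295 (2001).
\bibitem{MP} V. A. Mar\v{c}enko and L. A. Pastur, Math. USSR-Sb. {\bf 1}, 457 (1967).
\end{thebibliography}

\end{document}
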